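\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Solving strictly convex isotonic regression with affine order restrictions on any graph by polynomially many univariate equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider isotonic regression on an arbitrary directed graph in which each edge imposes, or penalizes the violation of, an affine order restriction $\gamma x_i+c\le x_j$. The losses are differentiable and strictly convex, with derivatives that take every real value, and are accessed only through oracles. We compute the exact minimizer with polynomially many real arithmetic operations, derivative evaluations and solutions of monotone univariate equations. The bound depends only on the numbers of nodes and edges. It does not involve the gains, offsets or penalty weights, nor any condition number of the losses. The guarantee known for pooling algorithms on chains and trees thus extends to all systems with two variables per inequality. We also show that, given a box containing the minimizer, derivative evaluations alone suffice to locate any of its coordinates on one side of a given number, within a bound of the same kind.
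\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Parallel edges are allowed and loops are not. The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{x\in\R^{V}}\ \sum_{i\in V}f_i(x_i)+\sum_{e=(i,j)\in E}\Big[\lambda_e(\gamma_ex_i+c_e-x_j)_++\mu_e(x_j-\gamma_ex_i-c_e)_+\Big].
\end{equation}
The $f_i$ are convex losses, the \emph{gains} $\gamma_e$ and \emph{offsets} $c_e$ are real numbers, and $0\le\lambda_e,\mu_e\le+\infty$. An infinite weight turns its term into a constraint.

Two special cases show the range of the model. If $G$ is a tree, $\gamma_e=1$ and $c_e=0$, then \eqref{prob} is the isotonic regression with generalized order restrictions of Chen, Li and Su \cite{CLS}, which contains nearly isotonic regression and total variation on a tree \cite{KPR}. If all weights are $0$ or $+\infty$, then \eqref{prob} minimizes a separable convex function over a system of linear inequalities with two variables each. Partial orders, Lipschitz bounds and bounds on ratios of positive parameters are all of this form. The dual of \eqref{prob} is a generalized flow problem with linear arc costs and convex node costs.

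For general losses, an exact algorithm needs a primitive that solves univariate equations. The pool-adjacent-violators algorithm \cite{Ayer,BCU} solves one equation for each block that it forms. The active-set method of \cite{CLS} charges unit cost for solving $f'(t)=c$ with a given strongly convex $f$, and then takes $O(n^3)$ steps on a tree. We use the same kind of primitive. An \emph{equation call} returns the root $t$ of
\begin{equation}\label{oracle}
\sum_{s}\alpha_sf'_{i_s}(\beta_st+o_s)=c,\qquad \alpha_s\beta_s>0,
\end{equation}
where the sum is nonempty and has $O(n)$ terms. This is the equation $f'(t)=c$ for the convex function $f(t)=\sum_s(\alpha_s/\beta_s)f_{i_s}(\beta_st+o_s)$. Model \eqref{prob} is the natural limit of this primitive. Once the active set is known, each connected block has at most one degree of freedom and is solved by one equation. With three variables per restriction this is no longer so. The question is whether the active set can be found without trying exponentially many.

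The answer is known to be positive in several cases. On a tree, nonzero gains and offsets can be removed by a change of variables, so \cite{CLS} applies. On a general graph with $\gamma_e=1$ and $c_e=0$, one pools all nodes, finds by a minimum cut the nodes that lie above the pooled value, and recurses \cite{MM,Hoch01,SWW,LR}. With unit gains and arbitrary offsets the dual is an ordinary flow problem. For such problems V\'egh \cite{Vegh16} gave an exact algorithm with polynomially many calls to suitable oracles, and he also allows convex costs on all arcs.

For arbitrary gains, the exact algorithms that we know of concern special objectives. Dadush, Koh, Natura, Olver and V\'egh \cite{DKNOV,DKNOV26} solved the linear case in strongly polynomial time. A recent preprint \cite{SPLP} states such a bound for all linear programs, and we do not use it. Cui, Li and Miao \cite{CLM} treat separable quadratic objectives, with a bound that depends on the encoding length of the constraint matrix. For general convex objectives the known polynomial algorithms \cite{HS,Vegh14,TwoSparse} are approximate, and their running times grow with the accuracy. Without a primitive such as \eqref{oracle}, some dependence on the accuracy is unavoidable \cite{Hoch94}.

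We answer the question for all graphs, gains and offsets. For losses satisfying Assumption \ref{ass} below, which is weaker than the assumption of \cite{CLS}, Theorem \ref{thm:main} gives the exact solution of \eqref{prob} in a number of real operations and oracle calls that is polynomial in $n$ and $m$ alone. The degree of the polynomial is large, and the result is not meant as a practical method.

The difficulty comes from cycles around which the affine maps do not compose to the identity. On such a graph, the pooled point of a spanning tree can lie strictly below the solution in every coordinate, and a single cut no longer tells which nodes lie above a threshold. We restore both halves of the partitioning method. The \emph{pool} subroutine finds a threshold that does separate the solution, by a search along a nonlinear curve of linear objectives. The \emph{compare} subroutine places one coordinate of the solution relative to a given number. Both call the linear programming algorithm of \cite{DKNOV}. The search follows the pattern of Megiddo's parametric search \cite{Meg}. Its analysis adapts the abundant arcs of Orlin \cite{Orlin} and the trial solutions of \cite{Vegh16}.

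Section \ref{sec:prelim} fixes the assumptions and proves the counting lemmas. Section \ref{sec:alg} presents the algorithm and its two subroutines, and Section \ref{sec:concl} concludes. The Appendix contains the preprocessing and a small example.

\section{Preliminaries}\label{sec:prelim}

The following assumption is in force throughout. It holds for all differentiable strongly convex losses.

\begin{assumption}\label{ass}
Each $f_i:\R\to\R$ is differentiable, and $f_i'$ is strictly increasing and maps $\R$ onto $\R$.
\end{assumption}

A \emph{step} is an arithmetic operation or comparison on real numbers, or an evaluation of some $f_i'$. The word \emph{polynomial} always refers to a bound in $n$ and $m$ alone.

If \eqref{prob} is feasible, it has a unique minimizer $x^*$. By the Appendix, we may assume that it is feasible, that all gains are positive, and that a finite box $l\le x\le u$ containing $x^*$ has been added as a constraint. Node $i$ is \emph{fixed} if $l_i=u_i$ and \emph{free} otherwise. Put $\phi_e(t)=\gamma_et+c_e$. Let $H$ be the sum of the edge terms and the indicator function of the box. Since the gains are positive, the convex function $H$ is submodular:
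\[
H(x\wedge x')+H(x\vee x')\le H(x)+H(x').
\]
This gives the usual monotonicity of minimizers \cite{Topkis}.

\begin{lemma}\label{lem:mono}
Let $x$ minimize $\sum_ip_i(x_i)+H(x)$, let $x'$ minimize $\sum_iq_i(x_i)+H(x)$, and put $r_i=p_i-q_i$. Then
\[
\sum_{i:\,x_i>x_i'}\big(r_i(x_i)-r_i(x_i')\big)\le0 .
\]
In particular, $x\le x'$ if $r_i$ is strictly increasing on $[l_i,u_i]$ for every free $i$.
\end{lemma}
\begin{proof}
Compare $x$ with $x\wedge x'$ in the first problem and $x'$ with $x\vee x'$ in the second. Add the two inequalities and use submodularity.
\end{proof}

We use the following result as a black box.

\begin{lemma}[\cite{DKNOV}; {\cite[Theorem 1.1]{DKNOV26}}]\label{lem:lp}
A linear program with at most two variables per inequality can be solved, together with its dual, in a number of arithmetic operations and comparisons that is polynomial in its numbers of variables and inequalities.
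\end{lemma}

The lemma covers the minimization of $\sum_ip_i(x_i)+H(x)$ for explicitly given convex piecewise linear $p_i$. Indeed, for finite weights,
\begin{equation}\label{lift}
\lambda(\xi-\xi')_++\mu(\xi'-\xi)_+=(\lambda+\mu)\max(\xi,\xi')-\lambda\xi'-\mu\xi .
\end{equation}
If $\lambda+\mu>0$, the maximum is modeled by an auxiliary variable bounded below by $\xi$ and $\xi'$. An edge with an infinite weight gives constraints and a linear term. The minimizers form a compact lattice, so there are a least and a greatest one. They are found by imposing complementary slackness with a dual optimum and then minimizing or maximizing the sum of the variables.

The remaining lemmas bound the number of scales that a search can meet. The first is due to Goemans; see \cite{Radzik}. A \emph{dyadic interval} is an interval $[2^k,2^{k+1})$ with $k\in\mathbb Z$.

\begin{lemma}\label{lem:goemans}
For every $a\in\R^N$ with $N\ge2$, the positive numbers $\varepsilon^Ta$ with $\varepsilon\in\{-1,0,1\}^N$ lie in $O(N\log N)$ dyadic intervals.
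\end{lemma}

We need a counterpart for values of polynomials. Call a set $S\subset(0,\infty)$ \emph{$T$-sparse} if every sequence $q_1,q_2,\dots$ of quotients of elements of $S$ with $q_1\ge2$ and $q_{s+1}\ge q_s^2$ has length at most $T$. The next proof is a pigeonhole argument of the kind used for Siegel's lemma.

\begin{lemma}\label{lem:sparse}
Let $a\in\R^\nu$ and $L\ge2$. Let $S$ consist of all positive numbers within a factor $2^L$ of some $|P(a)/Q(a)|$, where $P,Q$ are integer polynomials of degree at most $L$ whose coefficients have absolute sum at most $2^L$. Then $S$ is $O(\nu\log(\nu L))$-sparse.
\end{lemma}
\begin{proof}
Take a sequence as in the definition. Drop its first $O(\log L)$ terms, so that the others exceed $2^{8L}$, and keep every second term. Replace each by the exact quotient of polynomial values that it approximates within a factor $4^L$. We obtain numbers $r_s=P_s(a)/Q_s(a)$, $1\le s\le R$, with $r_1\ge2$ and $r_{s+1}\ge r_s^2$. Here $P_s,Q_s$ have degree at most $2L$ and absolute coefficient sum at most $4^L$.

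Since $r_s\ge2r_1\cdots r_{s-1}$, any two of the $2^R$ products $\prod_{s\in I}r_s$ differ by a factor of at least $2$. Hence all subset sums of these products are distinct. It follows that the $2^{2^R}$ subset sums of the polynomials $\prod_{s\in I}P_s\prod_{s\notin I}Q_s$ are distinct. These sums have degree at most $2LR$ and integer coefficients bounded by $2^{R+2LR}$. Counting such polynomials gives
\[
2^R\le(R+2LR+2)(2LR+1)^\nu ,
\]
and therefore $R=O(\nu\log(\nu L))$.
\end{proof}

Given a sequence of positive numbers $w_1,w_2,\dots$, the \emph{probes} of $w_s$ are the numbers
\[
w_s/2,\qquad w_s,\qquad 2w_s,\qquad w_s^2/w_{s'}\quad(s'<s).
\]

\begin{lemma}\label{lem:gallop}
Let $\theta\ge0$, and let $w_1,\dots,w_R$ belong to a $T$-sparse set, $T\ge1$. Suppose that, whenever $s<r$, no probe of $w_s$ lies strictly between $w_r$ and $\theta$. If $\theta\notin[w_s/2,2w_s]$ for all $s$, then $R=O(T^2)$.
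\end{lemma}
\begin{proof}
Consider the subsequence of terms below $\theta$. Each is at least twice its predecessor. Call the first term an anchor and scan the others in order. Let $\alpha$ be the latest anchor and $w$ the current term. If $w^2/\alpha<\theta$, then the next term $w'$ satisfies $w'/\alpha\ge(w/\alpha)^2$. Otherwise declare $w$ a new anchor. By sparsity, at most $T$ terms are scanned under one anchor.

Let $\alpha_1<\alpha_2<\cdots$ be the anchors and put $q_r=\alpha_{r+1}/\alpha_r\ge2$. All anchors are below $\theta$, and $\theta\le\alpha_{r+1}q_r$. Hence $q_{r+1}\le q_r$ and $q_{r+1}q_{r+2}\le q_r$, which give $q_{r+2}^2\le q_r$. Sparsity, applied in reverse order, shows that there are at most $2T+1$ anchors. The terms above $\theta$ are handled by taking reciprocals, with $1/0=\infty$.
\end{proof}

\section{A recursive algorithm for solving problem (\ref{prob})}\label{sec:alg}

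Let $C$ be a connected component of the undirected graph induced by the free nodes. Its variables interact with no other free variables, so we can treat it as a separate problem. Choose a spanning tree of $C$ and a node $v\in C$. Define $z(t)\in\R^C$ by $z_v(t)=t$ and $z_j(t)=\phi_e(z_i(t))$ for all tree edges $e=(i,j)$. Each $z_i$ is affine and strictly increasing. Consider the linearized problem
\begin{equation}\label{lin}
\min_x\ \sum_{i\in C}f_i'(z_i(t))\,x_i+H(x).
\end{equation}
We call $t$ \emph{balanced} if \eqref{lin} has a minimizer with $x_v=t$.

\begin{proposition}\label{prop:bal}
There is exactly one balanced number $t^*$, and any $t$ can be compared with $t^*$ in polynomially many steps. If $x^*\ge z(t^*)$ on $C$, or $x^*\le z(t^*)$ on $C$, then $x_v^*=t^*$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:mono}, if $t<t'$, then every minimizer at $t$ dominates every minimizer at $t'$. So at most one number is balanced. Consider the set of $t$ for which all minimizers have $x_v>t$, and the set for which all have $x_v<t$. They are disjoint and nonempty. They are open because the box is compact and the $f_i'$ are continuous. Some $t^*$ therefore lies in neither, and it is balanced by convexity. The first set is $(-\infty,t^*)$ and the second is $(t^*,\infty)$. The least and greatest minimizers at $t$ thus decide the comparison.

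Let $x^*\ge z(t^*)$ on $C$, and let $x'$ minimize \eqref{lin} at $t^*$ with $x_v'=t^*$. The point $x^*$ minimizes $\sum_if_i'(x_i^*)x_i+H(x)$, so Lemma \ref{lem:mono} gives
\[
\sum_{i\in C}\big(f_i'(x_i^*)-f_i'(z_i(t^*))\big)(x_i^*-x_i')_+\le0 .
\]
All terms are nonnegative, and the term of $v$ would be positive if $x_v^*>t^*$. The other case is symmetric.
\end{proof}

The algorithm uses two subroutines. The subroutine \emph{pool} returns $t^*$. The subroutine \emph{compare}$(i,\xi)$ returns one of the statements $x_i^*\ge\xi$ and $x_i^*\le\xi$. The returned statement is always true, and either may be returned if $x_i^*=\xi$.

\begin{algorithm}[htbp]
\caption{Recursive reduction for problem \eqref{prob}}\label{alg:main}
\begin{algorithmic}[1]
\While{there is a free node}
\State Choose $C$, a spanning tree and $v$. Let $t^*=\textit{pool}$ and $z=z(t^*)$.
\State Call \emph{compare}$(i,z_i)$ for all $i\in C$.
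\If{all answers have the same direction} fix $v$ at $t^*$.
\Else
\State Take a tree edge $e$ whose ends $p,q$ have answers $x_p^*\ge z_p$, $x_q^*\le z_q$.
\Statex \hspace{3em}These answers place $x^*$ on one closed side of the kink of $e$.
\If{the weight of $e$ on that side is infinite} fix $p$ at $z_p$.
\Else
\State Form a trial problem, in which the term of $e$ is replaced by
\Statex \hspace{4.5em}the affine function that agrees with it on that side.
\State Call \emph{compare}$(p,z_p)$ and \emph{compare}$(q,z_q)$ in the trial problem.
\If{both answers are unchanged} adopt the trial problem.
\Else{} fix at $z_i$ a node $i\in\{p,q\}$ whose answer changed.
\EndIf
\EndIf
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

In a trial problem the affine function is absorbed into two losses. This preserves Assumption \ref{ass} and the form \eqref{oracle} of the equation calls.

\begin{proposition}\label{prop:round}
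Each round of Algorithm \ref{alg:main} fixes a node or removes an edge, and leaves the minimizer unchanged.
\end{proposition}
\begin{proof}
If all answers agree, Proposition \ref{prop:bal} applies. Otherwise, note that $z$ is at the kink of $e$. Hence $x^*$ is at that kink only if $x_p^*=z_p$ and $x_q^*=z_q$. This settles the case of an infinite weight.

Let $x'$ minimize the trial problem. Its objective is a minorant of the current one. If both answers are unchanged, the two objectives agree at $x'$, so $x'=x^*$. Suppose instead that the new answer for $p$ is $x_p'\le z_p$. If $x^*$ is at the kink, then $x_p^*=z_p$. If it is not, the objectives agree near $x^*$, so $x'=x^*$ and again $x_p^*=z_p$. The argument for $q$ is the same.
\end{proof}

\subsection{The \textit{compare} subroutine}

Fix a node $v$ and a number $\xi\in(l_v,u_v)$. For other $\xi$ the box gives the answer. We keep a finite set of \emph{knots} $Z_i\subset[l_i,u_i]$ for every node. It contains $l_i$ and $u_i$, and $Z_v$ also contains $\xi$. A \emph{cell} is the closed interval between two consecutive knots.

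Replace each $f_i$ by a piecewise linear function whose slope on each cell is the value of $f_i'$ at the right end of the cell. Let $x^-$ be a minimizer of the resulting problem. Using left ends instead, let $x^+$ be the least minimizer. By Lemma \ref{lem:mono},
\[
x_i^*\in I_i:=[x_i^-,x_i^+]\qquad(i\in V).
\]
An edge $e$ carries the map $\phi_e$ when traversed forward and $\phi_e^{-1}$ when traversed backward. A traversal from $i$ to $j$ with map $\psi$ is \emph{nested} if $\psi(I_i)\subseteq I_j$.

\begin{lemma}\label{lem:path}
Some node $k$ that is reachable from $v$ by nested traversals has no knot in the interior of $I_k$.
\end{lemma}
\begin{proof}
Let $U$ be the set of reachable nodes, and suppose that each has an interior knot. Let $\Delta$ equal $x^+-x^-$ on $U$ and zero elsewhere. Move $x^-$ to $x^-+\epsilon\Delta$ and $x^+$ to $x^+-\epsilon\Delta$, for small $\epsilon>0$. We show that the sum of the two objective values does not increase.

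For $i\in U$, let $b_1\le b_2$ be the first and last interior knots. The two loss terms change in total by $\epsilon\Delta_i(f_i'(b_1)-f_i'(b_2))\le0$. The terms of an edge inside $U$ do not increase in total, by convexity.

Now let an edge lead from $i\in U$ to $j\notin U$ with map $\psi$. Its term is a convex function of $r=x_j-\psi(x_i)$, with its only kink at $0$. Let $r^\pm$ be the values of $r$ at $x^\pm$. The move lowers $r^-$ and raises $r^+$ by the same amount. If $r^->r^+$, the total does not increase, by convexity. The case $r^-\le0\le r^+$ is excluded, because it means that the traversal is nested. In the remaining case both values lie strictly on one side of the kink, and the total is unchanged.

Both moved points are therefore minimizers. This contradicts the choice of $x^+$ as the least one.
\end{proof}

If $\xi$ is not interior to $I_v$, we have an answer. Otherwise the lemma gives a simple nested path $v=i_0,\dots,i_r=k$, and we say that $k$ is \emph{visited}. Let $\psi_s$ be the map of its $s$th traversal. The \emph{tail map} $\Psi_s=\psi_r\circ\dots\circ\psi_{s+1}$ leads from $i_s$ to $k$. The point $\zeta=\Psi_0(\xi)$ is interior to $I_k$. Thus $I_k$ lies in a unique cell $J$, which contains $x_k^*$ and has $\zeta$ in its interior.

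Suppose that two paths ending at $k$ share a node, and that their tail maps from it have different slopes. The two maps then agree at exactly one argument. We call their common value a \emph{crossing value} of the paths.

Algorithm \ref{alg:compare} groups the visits to each node into phases. A phase proposes some \emph{centers} as guesses for $x_k^*$, and then determines their distances from $x_k^*$ up to a constant factor. New knots outside $[l_k,u_k]$ are discarded.

\begin{algorithm}[htbp]
\caption{The \textit{compare} subroutine}\label{alg:compare}
\begin{algorithmic}[1]
\Loop
\State Compute $x^-$ and $x^+$.
\State If $\xi\le x_v^-$, return $x_v^*\ge\xi$. If $\xi\ge x_v^+$, return $x_v^*\le\xi$.
\State Find a path as above, with its node $k$, point $\zeta$ and cell $J$.
\If{this is the first visit to $k$, or $|J|\le\dist(p,J)/(2n)$ for all centers $p$ of $k$}
\State Begin a new phase of $k$ and record the path.
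\State Take as centers $\zeta$ and all crossing values of this path with the
\Statex \hspace{3em}earlier recorded paths of $k$. Add the centers to $Z_k$.
\Else
\For{each center $p$ of $k$}
\State Append $w=|\zeta-p|$ to the sequence kept for $p$ in this phase.
\State Add $p\pm w'$ to $Z_k$ for all probes $w'$ of $w$, and for all positive
\Statex \hspace{4.5em}multiples $w'\le3w$ of $w/(8n)$.
\EndFor
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:compare}
The \textit{compare} subroutine returns a true statement after polynomially many steps. It makes no equation call.
\end{proposition}
\begin{proof}
The answer is true because $x_v^*\in I_v$. We fix a node $k$ and bound its number of visits. Below, $T=O((n+m)\log(n+m))$ is a bound supplied by Lemma \ref{lem:sparse}.

\emph{Length of a phase.} Fix a center $p$ and put $\theta=|x_k^*-p|$. Each number $w=|\zeta-p|$ is positive. Up to sign, it is a quotient of polynomials of degree $O(n)$ in $p$, $\xi$, the gains and the offsets, with $O(n)$ monomials and coefficients $\pm1$. These numbers therefore lie in a $T$-sparse set.

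At each visit, $\zeta$ and $x_k^*$ share a cell. So they lie on the same side of $p$, and no earlier probe lies strictly between $w$ and $\theta$. By Lemma \ref{lem:gallop}, the phase cannot last more than $O(T^2)$ visits without producing a $w$ with $\theta\in[w/2,2w]$. At all later visits, $|J|\le w/(8n)$ and $\dist(p,J)\ge w/4$. This holds for each center, so a phase has $O(T^2)$ visits.

\emph{Errors along a path.} Let $\pi_s>0$ be the slope of $\Psi_s$. Define the \emph{terms} of the path by $\tau_s=\pi_s\sigma_s$, where
\[
\sigma_0=|\xi-x_v^*|,\qquad \sigma_s=|\psi_s(x^*_{i_{s-1}})-x^*_{i_s}|\quad(s\ge1).
\]
Label $\tau_s$ by its edge and direction of traversal, and give $\tau_0$ a special label. There are $2m+1$ labels, and the label determines $i_s$ and $\sigma_s$. Nestedness and telescoping give
\begin{equation}\label{terms}
\tau_s\le|J|,\qquad |\Psi_s(x^*_{i_s})-x_k^*|\le\sum_{s'>s}\tau_{s'},\qquad|\zeta-x_k^*|\le\sum_s\tau_s .
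\end{equation}
A path has at most $n$ terms. Let $D_h$ be the largest term of the path recorded in phase $h$. If phase $h+1$ begins, then
\begin{equation}\label{drop}
D_{h+1}\le|p-x_k^*|/(2n)\quad\text{for every center $p$ of phase $h$.}
\end{equation}
Taking $p=\zeta$ gives $D_{h+1}\le D_h/2$. If $D_h=0$, then $x_k^*$ is a center and phase $h$ is the last one. We disregard such a phase.

\emph{Number of phases.} Each $D_h$ is a quotient of monomials in the gains and the $2m+1$ numbers $\sigma$. So the $D_h$ lie in a $T$-sparse set. Consequently the ratios $D_h/D_{h+1}$ meet only $O(T)$ of the intervals $[Q,Q^2)$ with $Q=2^{2^j}$, $j\ge0$. Fix such a $Q$, and consider the phases whose ratio lies in $[Q,Q^2)$.

On the path of each such phase, start at a largest term. As long as some later term exceeds $Q^{-4}$ times the current one, move to it. We stop at a term $\tau\ge Q^{-4n}D_h$ after which all terms are at most $Q^{-4}\tau$. Assign its label to the phase.

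Suppose that $4n+2$ of these phases receive the same label. Let $h'$ be the first and $h$ the last, so that $D_{h'}\ge Q^{4n+1}D_h$. Let $\tau',\tau$ be their selected terms. Let $\Psi',\Psi$ be the corresponding tail maps from the common node $i$, with slopes $\pi',\pi$. Then $\pi/\pi'=\tau/\tau'\le1/2$.

Put $\eta=\Psi(x_i^*)-x_k^*$ and $\eta'=\Psi'(x_i^*)-x_k^*$. The crossing value $p$ of the two maps is a center of phase $h$. By \eqref{terms},
\[
|p-x_k^*|=\frac{|\pi'\eta-\pi\eta'|}{\pi'-\pi}\le2|\eta|+2\frac{\tau}{\tau'}|\eta'|\le4nQ^{-4}\tau .
\]
Now \eqref{drop} gives $D_h/D_{h+1}\ge Q^4/2\ge Q^2$, a contradiction.

Node $k$ therefore has $O(mnT)$ phases and $O(mnT^3)$ visits. The total number of knots is polynomial, and Lemma \ref{lem:lp} bounds the cost of each iteration.
\end{proof}

\subsection{The \textit{pool} subroutine}

Substitute the fixed nodes and use \eqref{lift} to write \eqref{lin} as
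\begin{equation}\label{lp}
\min\ g(t)^Tx\quad\text{subject to}\quad s(x):=Ax-h\ge0 .
\end{equation}
In this subsection $e$ denotes a row of $A$, and $N=O(n+m)$, $N\ge2$, bounds the numbers of rows and variables. A row either has one variable or has the form $A_ex=\alpha_ex_p-\beta_ex_q$ with $\alpha_e,\beta_e>0$. In the latter case we write $e=(p,q)$. A dual solution is a vector $y\ge0$ with $A^Ty=g(t)$.

For $i\in C$, the function $g_i$ is $f_i'(z_i(t))$ plus a constant. For auxiliary variables it is constant. Thus, if $d\ge0$ is nonzero on $C$, one equation call solves $d^Tg(t)=c$. At an optimum each auxiliary variable equals its defining maximum. Minimizers at smaller $t$ therefore dominate those at larger $t$ in all coordinates.

We maintain a bracket $a<t^*<b$, starting from $a=l_v-1$ and $b=u_v+1$. To \emph{query} a number $t\in(a,b)$ is to compare it with $t^*$. In case of equality the subroutine ends, and otherwise $t$ replaces $a$ or $b$. Queries outside $(a,b)$ are ignored.

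Let $x^a$ be the least minimizer at $a$, let $x^b$ be the greatest minimizer at $b$, and let $y^a$ be a dual optimum at $a$. Both $x^a$ and $x^b$ are vertices. Put
\[
X=x^a-x^b\ge0 .
\]
The vector $X$ never increases. If $X=0$, then $x^a$ is the only minimizer throughout $(a,b)$, and $t^*=x_v^a$. If $X\ne0$, then $X$ is nonzero on $C$.

Each node $i\in C$ is \emph{open} or \emph{closed}. It has a \emph{reference slope} $\hat g_i$ and a \emph{width} $W_i$. For an open node, $W_i=g_i(b)-g_i(a)$ is kept up to date. When a node is closed, we set $\hat g_i=g_i(a)$ and freeze $W_i$ at its current value. Initially all nodes are closed in this way. For auxiliary variables put $\hat g_p=g_p$ and $W_p=0$. Thus $W\ge g(b)-g(a)$, and $W$ never increases. Define
\[
\En=X^TW,\qquad \delta_i(t)=|g_i(t)-\hat g_i| .
\]

Let $(x,y)$ and $(x',y')$ be optimal pairs at $t,t'\in[a,b]$, with $x$ and $x'$ between $x^b$ and $x^a$. Complementary slackness gives
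\[
y^Ts(x')+y'^Ts(x)=(g(t)-g(t'))^T(x'-x)\le\En .
\]
Hence every dual optimum $y$ at a parameter in $[a,b]$ satisfies
\begin{equation}\label{energy}
y^Ts(x^a)\le\En,\qquad y^Ts(x^b)\le\En .
\end{equation}

For each row put
\[
\ell_e=\max_p|A_{ep}|X_p,\qquad \bar s_e=s_e(x^a)+s_e(x^b)\ge|A_eX| .
\]
For $K\ge2$, call $e$ \emph{$K$-tight} if $\ell_e>0$ and $\bar s_e\le\ell_e/K$. Such a row has two variables. One of $\alpha_eX_p$ and $\beta_eX_q$ equals $\ell_e$, and the other is at least $(1-1/K)\ell_e$. So a $K$-tight row satisfies
\begin{equation}\label{gauge}
\Big|\frac{\alpha_eX_p\rho_p-\beta_eX_q\rho_q}{\ell_e}-(\rho_p-\rho_q)\Big|\le\frac{\Lambda}{K}\qquad\text{for }\rho_p,\rho_q\in[0,\Lambda].
\end{equation}
By \eqref{energy}, every row with $y_e\ell_e\ge2K\En$ is $K$-tight.

Define a digraph $\mathcal D(y,K)$ on the variables with $X_p>0$. Each $K$-tight row $e=(p,q)$ gives a forward arc $p\to q$. If $y_e\ell_e\ge2K\En$, it also gives a reverse arc $q\to p$. Set
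\[
K_2=12N^3,\qquad K_1=4NK_2 .
\]
The subroutine has two main operations.

\emph{Opening a node $i$.} Let $B$ be the strong component of $i$ in $\mathcal D(y^a,K_1)$. Among the $K_1$-tight rows inside $B$, take a minimum spanning tree for the weights $\bar s_e/\ell_e$. Define $d\ge0$ by $d_i=1$, $A_ed=0$ for the tree rows, and $d=0$ outside $B$. Solve
\[
d^Tg(t_i)=0
\]
and set $\hat g_i=g_i(t_i)$. Declare $i$ open and query $t_i$. Then query the point at which $g_i$ equals $(g_i(a)+g_i(b))/2$. This at least halves $W_i$. As long as $i$ stays open, $g_i-\hat g_i$ has a constant nonzero sign on $(a,b)$.

\emph{Probing.} A \emph{scale function} is either $\delta_j$ for an open node $j$, or $\delta_j/\delta_{j'}$ for open nodes at which $g_j-\hat g_j$ and $g_{j'}-\hat g_{j'}$ have opposite signs. Every scale function $\chi$ is positive and strictly monotone on $(a,b)$. There the equation $\chi(t)=w$ reads
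\[
g_j(t)=\hat g_j\pm w\qquad\text{or}\qquad g_j(t)+wg_{j'}(t)=\hat g_j+w\hat g_{j'},
\]
so it is solved by one equation call. A probing operation takes a scale function $\chi$ and a value $w$ from Lemma \ref{lem:supply} below, and appends $w$ to a sequence kept for $\chi$. It then queries the solution of $\chi(t)=w'$ for every probe $w'$ of $w$. All these sequences are emptied whenever a node is opened or closed.

\begin{algorithm}[htbp]
\caption{The \textit{pool} subroutine}\label{alg:pool}
\begin{algorithmic}[1]
\While{$X\ne0$} \Comment{a query that hits $t^*$ returns it at once}
\If{an open node $i$ has $W_i\le\min_{[a,b]}\delta_i$} close $i$.
\ElsIf{a closed node $i$ has $X_iW_i\ge\En/(4N^2)$} open $i$.
\Else{} perform a probing operation.
\EndIf
\EndWhile
\State Return $x_v^a$.
\end{algorithmic}
\end{algorithm}

We first bound the number of consecutive probing operations. Let $\En_0$ be the sum of $X_jW_j$ over the closed nodes.

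\begin{lemma}\label{lem:supply}
When a probing operation is due, one can find a scale function $\chi$ and a value $w\in\chi((a,b))$ that is within a factor $2N$ of a number of the form
\begin{equation}\label{values}
2\En_0/X_j,\qquad|X^T\hat g|/X_j\qquad\text{or}\qquad X_{j'}/X_j .
\end{equation}
This takes $O(N)$ steps and at most one equation call.
\end{lemma}
\begin{proof}
No closed node qualifies for opening, so $\En_0<\En/(4N)$. A node $i$ maximizing $X_iW_i$ has $X_iW_i\ge\En/N$ and is therefore open. Also $\max_{[a,b]}\delta_i\ge W_i>2\En_0/X_i$. If $\min_{[a,b]}\delta_i<2\En_0/X_i$, take $\chi=\delta_i$ and $w=2\En_0/X_i$.

Otherwise solve $X^Tg(t)=0$. Optimality of $x^a$ gives $X^Tg(a)\le0$. Equality would make $x^b$ optimal at $a$, which forces $X=0$ because $x^a$ is the least minimizer. Likewise $X^Tg(b)>0$. So the root $t$ lies in $(a,b)$, and it satisfies
\[
\Big|X^T\hat g+\sum_{j\text{ open}}X_j(g_j(t)-\hat g_j)\Big|\le\En_0 .
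\]
Let $\tau=X_j\delta_j(t)$ be the largest absolute value of a term with $j$ open. Then $\tau>0$ and $\tau\ge2\En_0$. Some term of the opposite sign must have absolute value at least $\tau/(2N)$. If it belongs to an open node $j'$, take $\chi=\delta_j/\delta_{j'}$. If it is $X^T\hat g$, whose absolute value is at most $2N\tau$, take $\chi=\delta_j$. In both cases put $w=\chi(t)$.
\end{proof}

\begin{lemma}\label{lem:run}
There are at most $O(N^4\log^2N)$ consecutive probing operations.
\end{lemma}
\begin{proof}
During such a run, $\hat g$ and the widths of the closed nodes are constant. Regard them, together with $h$ and the nonzero entries of $A$, as $O(N)$ fixed real numbers. Since $X$ is a difference of two vertices, Cramer's rule expresses each number in \eqref{values} as in Lemma \ref{lem:sparse}, with $L=O(N\log N)$. So all values $w$ of the run lie in an $O(N\log N)$-sparse set.

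Fix a scale function $\chi$ and put $\theta=\chi(t^*)$. Once a probe has been queried, it lies outside the interval $\chi((a,b))$. This interval contains $\theta$ and all later values for $\chi$. By Lemma \ref{lem:gallop}, $\chi$ can receive only $O(N^2\log^2N)$ values before one satisfies $\theta\in[w/2,2w]$.

After the queries for that value, either $t^*$ has been found or $\chi$ varies by a factor of at most $2$ on the bracket. Its numerator $\delta_j$ and its denominator, if any, are monotone in opposite directions. So $\delta_j$ also varies by a factor of at most $2$. This means $W_j\le\min_{[a,b]}\delta_j$, and the run ends. There are at most $N^2$ scale functions.
\end{proof}

It remains to bound the number of openings. For the analysis, fix an optimal pair $(x^\circ,y^\circ)$ of \eqref{lp} at $t^*$, and put $s^\circ=s(x^\circ)$. The next lemma shows that a large multiplier of one dual optimum can be detected from any other.

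\begin{lemma}\label{lem:cut}
Let $y,y'$ be dual optima at parameters in $[a,b]$, and let $K\ge2$. If $y'_e\ell_e\ge8NK\En$, then $e$ is $K$-tight and its two variables lie in one strong component of $\mathcal D(y,K)$.
\end{lemma}
\begin{proof}
Tightness follows from \eqref{energy}. Write $e=(p,q)$, let $U$ be the set reachable from $q$, and suppose that $p\notin U$. Let $X_U$ equal $X$ on $U$ and zero elsewhere. Since $|A^T(y'-y)|\le W$ coordinatewise,
\[
-\En\le\sum_{e'}(y'_{e'}-y_{e'})A_{e'}X_U .
\]
A row with all its variables in $U$ has $|A_{e'}X_U|\le\bar s_{e'}$. By \eqref{energy}, these rows contribute at most $4\En$ in total.

A row $e'=(p',q')$ with $p'\in U$ and $q'\notin U$ is not $K$-tight. So $y'_{e'}\ell_{e'}<2K\En$, and it contributes at most $2K\En$. A row with $q'\in U$ and $p'\notin U$ gives no reverse arc. So $y_{e'}\ell_{e'}<2K\En$, and it contributes at most $2K\En-y'_{e'}\beta_{e'}X_{q'}$.

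The row $e$ is of the last kind, and $\beta_eX_q\ge\ell_e/2$. Hence $y_e'\ell_e\le(10+4NK)\En<8NK\En$, a contradiction.
\end{proof}

The ratios $X_p/X_i$ may take many values. Within the blocks used for openings, they take few.

\begin{lemma}\label{lem:ratio}
Fix a node $i$ and a variable $p$. Over all openings of $i$ whose block $B$ contains $p$, the ratios $X_p/X_i$ lie in $O(N)$ dyadic intervals.
\end{lemma}
\begin{proof}
The set $\Sigma=\{e:s_e^\circ\le2N\ell_e/K_2\}$ can only shrink, because $\ell_e$ never increases. Time thus splits into at most $N+1$ epochs with constant $\Sigma$. It suffices to show that the ratio at one opening in an epoch is within a factor $2$ of the ratio at every later opening of $i$ in that epoch.

Let unprimed symbols refer to the earlier opening, and let $B^\circ$ be the strong component of $i$ in $\mathcal D(y^\circ,K_2)$. Forward arcs of $\mathcal D(y^a,K_1)$ are arcs of this digraph. Since $2K_1=8NK_2$, Lemma \ref{lem:cut} replaces each of its reverse arcs by a path. Hence $B\subseteq B^\circ$.

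We claim that every row giving an arc inside $B^\circ$ belongs to $\Sigma$. Put $\rho=(x^\circ-x^b)/X$ coordinatewise on $B^\circ$, so that $0\le\rho\le1$. For a $K_2$-tight row $e=(p',q')$ inside $B^\circ$, \eqref{gauge} gives
\[
\big|s_e^\circ/\ell_e-(\rho_{p'}-\rho_{q'})\big|\le2/K_2 .
\]
Rows giving reverse arcs have $y_e^\circ>0$ and so $s_e^\circ=0$. Along every arc, $\rho$ therefore drops by at least $s_e^\circ/\ell_e-2/K_2$. Each arc inside $B^\circ$ lies on a directed cycle of length at most $N$. Summing around that cycle proves the claim.

Let primes on $X,W,\ell,\En,a,b$ refer to the later opening. On $B^\circ$ put
\[
\rho^+=(x^{a'}-x^\circ)/X,\qquad\rho^-=(x^\circ-x^{b'})/X,\qquad\Lambda=\max_{B^\circ}X'/X>0 .
\]
Both vectors are nonnegative, and their sum is $X'/X$. For a row giving a forward arc inside $B^\circ$, the claim and the equality of epochs yield
\[
s_e^\circ\le2N\ell_e'/K_2\le2N\Lambda\ell_e/K_2 .
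\]
The opening rule gives $\En'\le4N^2X_i'W_i'\le4N^2\Lambda X_iW_i\le4N^2\Lambda\En$. For a row giving a reverse arc, we then have $s_e^\circ=0$ and, by \eqref{energy},
\[
s_e(x^{a'}),\ s_e(x^{b'})\le\En'/y_e^\circ\le2N^2\Lambda\ell_e/K_2 .
\]
Apply \eqref{gauge} to $s_e(x^{a'})-s_e^\circ$ and to $s_e^\circ-s_e(x^{b'})$, and use that slacks are nonnegative. Along any arc inside $B^\circ$, $\rho^+$ rises by at most $3N^2\Lambda/K_2=\Lambda/(4N)$, and $\rho^-$ falls by at most the same amount. By strong connectivity, each varies by at most $\Lambda/4$ on $B^\circ$. So $X'/X$ lies in $[\Lambda/2,\Lambda]$ there, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:open}
Each node is opened $O(N^3\log^2N)$ times.
\end{lemma}
\begin{proof}
Consider an opening of $i$, with block $B$ and direction $d$, and define
\[
\omega=\max_e\,y_e^\circ|A_ed| .
\]
We have $d^Tg(t_i)=0$ and $d^Tg(t^*)=\sum_ey_e^\circ A_ed$. All coordinates of $g$ are nondecreasing and $d_i=1$, so
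\begin{equation}\label{accuracy}
|\hat g_i-g_i(t^*)|\le N\omega .
\end{equation}
If $\omega=0$, the query of $t_i$ finds $t^*$. Assume that $\omega>0$. By \eqref{accuracy}, $W_i\le N\omega$ when $i$ is next closed.

\emph{At the start of the opening, $\omega=O(N^7)W_i$.} Put $\rho_p=d_pX_i/X_p$ on $B$, so that $\rho_i=1$. Across a tree row $e$, the smaller value of $\rho$ is at least $1-\bar s_e/\ell_e\ge1-1/K_1$ times the larger. Hence $1/2\le\rho\le2$ on $B$, and $\rho$ changes by at most $2\bar s_e/\ell_e$ across $e$.

Let $e=(p,q)$ be a $K_1$-tight row inside $B$. The tree is minimum, so no row on the tree path from $p$ to $q$ has larger weight than $e$. Thus $|\rho_p-\rho_q|\le2N\bar s_e/\ell_e$, and
\[
X_i|A_ed|=|\alpha_eX_p\rho_p-\beta_eX_q\rho_q|\le(2+2N)\bar s_e .
\]
By \eqref{energy}, $y_e^\circ|A_ed|\le(4+4N)\En/X_i$.

Every other row that meets $B$ has $y_e^\circ\ell_e<8NK_1\En$, by Lemma \ref{lem:cut}. It also has $|A_ed|\le2\ell_e/X_i$. Altogether $\omega\le16NK_1\En/X_i$. The opening rule gives $\En/X_i\le4N^2W_i$, and the bound follows.

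\emph{The values of $\omega$ lie in $O(N^3\log N)$ dyadic intervals.} Let $e$ attain the maximum, and let $p\in B$ be its variable with the larger $|A_{ep}|d_p$. Then
\[
\omega=y_e^\circ|A_{ep}|\cdot d_p\cdot\eta .
\]
Here $\eta=1$ if $e$ has only one variable in $B$. Otherwise $\eta=1-\exp(-|\kappa|)$, where $\kappa$ is a signed sum of the numbers $\ln(\alpha_{e'}/\beta_{e'})$ over the cycle that $e$ closes in the tree. In that case $\eta$ is within a factor $2$ of $\min(1,|\kappa|)$.

There are $O(N)$ choices of $(e,p)$, and each fixes the first factor. The second factor is within a factor $2$ of $X_p/X_i$, so it lies in $O(N)$ dyadic intervals by Lemma \ref{lem:ratio}. The third lies in $O(N\log N)$ dyadic intervals by Lemma \ref{lem:goemans}.

Finally, consider the openings of $i$ for which $\omega$ lies in one interval $[\omega_0,2\omega_0)$. After the first of them has been followed by a closing, $W_i\le2N\omega_0$. Each of them starts with $W_i\ge\omega_0/O(N^7)$ and at least halves $W_i$. So there are $O(\log N)$ of them.
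\end{proof}

We can now assemble the result.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds. For any graph, gains, offsets and weights, Algorithm \ref{alg:main} with the preprocessing of the Appendix detects infeasibility of \eqref{prob} or returns its exact minimizer. The numbers of real arithmetic operations, comparisons, derivative evaluations and equation calls \eqref{oracle} are bounded by a polynomial in $n$ and $m$ alone.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:round}, there are $O(n+m)$ rounds, and at the end every node is fixed at its optimal value. Each round calls \emph{compare} $O(n)$ times, at polynomial cost by Proposition \ref{prop:compare}. It also calls \emph{pool} once. By Lemma \ref{lem:open}, that call makes $O(N^4\log^2N)$ openings and closings. Lemma \ref{lem:run} bounds the number of probing operations between them. Each operation makes polynomially many equation calls and queries, and each query has polynomial cost by Proposition \ref{prop:bal} and Lemma \ref{lem:lp}.
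\end{proof}

When equation calls are not available, bisection with \emph{compare} gives the following guarantee. It bounds the distance to the minimizer and needs no modulus of convexity.

\begin{corollary}
Suppose that Assumption \ref{ass} holds, that \eqref{prob} is feasible, and that a box with sides at most $U$ containing $x^*$ is given. For $0<\epsilon\le U/2$, a point $x$, not necessarily feasible, with $\|x-x^*\|_\infty\le\epsilon$ can be found with $\mathrm{poly}(n,m)\log(U/\epsilon)$ arithmetic operations, comparisons and derivative evaluations.
\end{corollary}

\section{Conclusion}\label{sec:concl}

Under Assumption \ref{ass}, polynomially many univariate equations suffice to solve isotonic regression exactly under any affine restrictions or hinge penalties on pairs of variables. Neither a tree structure nor unit gains are needed. Our bounds count operations on real numbers, as is customary when the oracle returns irrational roots, and we make no claim about bit complexity. We have not treated losses that fail to be strictly convex, or edge penalties that are not piecewise linear. It would also be useful to find a version of the algorithm with a small exponent.

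\section{Appendix}

\subsection{The box and the positive gain assumption}

Lemma \ref{lem:lp} detects infeasibility or gives a feasible point $x^0$. Let $H_0$ be the sum of the edge terms at $x^0$. Solve $f_i'(m_i)=0$ for each $i$, and put
\[
\Delta=H_0+\sum_if_i'(x_i^0)(x_i^0-m_i).
\]
The edge terms are nonnegative, so convexity gives $f_i(x_i^*)-f_i(m_i)\le\Delta$. The tangents at $m_i\pm1$ then yield the box
\[
m_i-1-\frac{\Delta}{|f_i'(m_i-1)|}\ \le\ x_i^*\ \le\ m_i+1+\frac{\Delta}{f_i'(m_i+1)} .
\]

An edge with $\gamma_e=0$ is replaced by an edge of gain $1$ from a new node, which is fixed at $0$ and has loss $t^2/2$. Negative gains are removed by the doubling construction of \cite{HMNT}. Give each $x_i$ a partner $\bar x_i\in[-u_i,-l_i]$ with loss $f_i(-\bar x_i)$. Replace the term $H_e(x_i,x_j)$ of edge $e$ by
\[
\begin{cases}
H_e(x_i,x_j)+H_e(-\bar x_i,-\bar x_j)&\text{if }\gamma_e>0,\\
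H_e(-\bar x_i,x_j)+H_e(x_i,-\bar x_j)&\text{if }\gamma_e<0.
\end{cases}
\]
Each summand is an edge term with positive gain. The new objective is strictly convex and invariant under $(x,\bar x)\mapsto(-\bar x,-x)$, so its minimizer satisfies $\bar x=-x$. On that subspace it equals twice the original objective. Equation calls for the new losses are again of the form \eqref{oracle}.

\subsection{An illustration of the algorithm}

Take two nodes with
\[
f_1(x_1)=\tfrac12(x_1+4)^2,\qquad f_2(x_2)=\tfrac12(x_2-7)^2,
\]
the restrictions $x_1\le x_2\le2x_1$, and the box $[0,10]^2$. The minimizer is $x^*=(2,4)$.

\begin{itemize}
\item[(i)] Choose $v=1$ and the tree edge $x_1\le x_2$, so that $z(t)=(t,t)$. Ordinary pooling gives $t=3/2$. This lies below both coordinates of $x^*$ and separates nothing.

\item[(ii)] The slopes in \eqref{lin} are $(t+4,t-7)$. The ray through $(1,2)$ has cost $3t-10$, and the balanced number is $t^*=10/3$. The answers are $x_1^*\le10/3$ and $x_2^*\ge10/3$. They are unchanged in the trial problem, so the edge $x_1\le x_2$ is removed.

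\item[(iii)] The remaining edge gives $z(t)=(t,2t)$ and slopes $(t+4,2t-7)$. Now $t^*=2$ and $z(t^*)=x^*$. Whichever answers \emph{compare} returns, one node is fixed at its optimal value. The last round fixes the other.
\end{itemize}

\end{document}
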